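# The limiting diversity of near-optimal solutions to the random assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

How different from each other can $p$ solutions be, if each must cost at most $1+\alpha$ times the optimum? We answer this question for the $N\times N$ assignment problem with independent uniform or exponential costs, when $p$ and $\alpha$ are fixed and $N\to\infty$. The maximum total pairwise Hamming distance, divided by $N$, converges in probability to a constant determined by a system of $p$ integral equations. As $\alpha\to0$, this constant is asymptotic to
$$(p^3-p)^{2/3}\,(\pi^2\alpha/6)^{1/3}.$$
In the same model, the best minimum distance asymptotically equals the best average distance, and the frequency-based and column-generation bounds of Malaguti, Monaci and Paronuzzi are asymptotically exact.

**Keywords:** Diversity of solutions; Random assignment problem; Near-optimal solutions; Cavity method

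## 1 Introduction

A decision maker who asks for several alternatives gives up some quality to obtain them. Algorithms for diverse solutions take this loss as an input, and leave open how much diversity it buys. One would like to know how the answer depends on the tolerance and on the number of alternatives, and whether it is more expensive to separate every pair than to separate the average pair.

Malaguti, Monaci and Paronuzzi [12] formalize the task as the *Diversity Optimization Problem* (DOP), and take the assignment problem as their main application. We determine the limiting value of DOP in the classical random model of that problem. We do the same for the max-min variant, which they propose for future research.

### 1.1 Problem definition and main results

The edges of the complete bipartite graph with $N$ rows and $N$ columns have independent costs $c_e$, all uniform on $[0,1]$ or all exponential with mean one. The minimum cost $z^*$ of an assignment converges in probability to $\zeta(2)=\pi^2/6$ [1, 2].

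Fix $p\ge2$ and $\alpha>0$. A *pool* is a list $x^1,\dots,x^p$ of incidence vectors of assignments. It is *feasible* if each assignment costs at most $(1+\alpha)z^*$. The Hamming distance $d_H(x^k,x^l)$ is twice the number of rows that the two solutions assign differently. Maximizing over feasible pools, we define
$$D_{\rm sum}=\max\sum_{k<l}d_H(x^k,x^l),\qquad D_{\min}=\max\,\min_{k<l}d_H(x^k,x^l).$$

To describe the limits, let $\Pi$ be a Poisson counting process of rate one. For $\lambda>0$, set $\mu_s=\lambda(2s-p-1)$ and consider the system
$$G_s(x)=\int_{\mu_s-x}^\infty F_s(y)\,dy,\qquad F_s(x)=\mathbb P\Big(\sum_{j=1}^p\Pi(G_j(x))\le p-s\Big),\qquad s=1,\dots,p.\tag{1}$$
We show that it has exactly one solution in nonincreasing functions $F_1\ge\dots\ge F_p$ that are integrable at $+\infty$. Let $X_s,X_s'$ be independent variables with tail function $F_s$, and let $Y_s=(X_s+X_s'-\mu_s)_+$. Define
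$$m_s=\mathbb EY_s,\qquad Z(\lambda)=\frac1{2p}\sum_{s=1}^p\mathbb EY_s^2,\qquad H(\lambda)=\sum_{s=1}^p(p+1-2s)\,m_s.\tag{2}$$
Finally, let $\lambda_\alpha=\inf\{\lambda>0:Z(\lambda)\ge(1+\alpha)\zeta(2)\}$ and $\Phi_p(\alpha)=H(\lambda_\alpha)$, with $\inf\emptyset=\infty$ and $H(\infty)=p(p-1)$.

**Theorem 1.1.** *For the random costs above and fixed $p\ge2$ and $\alpha>0$, as $N\to\infty$,*
$$\frac{D_{\rm sum}}N\to\Phi_p(\alpha),\qquad\frac{D_{\min}}N\to\frac{\Phi_p(\alpha)}{\binom p2}\qquad\text{in probability.}$$
*Suppose that $\lambda_\alpha<\infty$ and $1\le k<p$. In any optimal pool for either objective, the number of edges used by exactly $k$ assignments, divided by $N$, converges in probability to $n_k=m_k-m_{k+1}$, evaluated at $\lambda_\alpha$.*

**Theorem 1.2.** *For fixed $p\ge2$, as $\alpha\to0$,*
$$\Phi_p(\alpha)\sim(p^3-p)^{2/3}\big(\zeta(2)\alpha\big)^{1/3},\qquad n_k\sim6\Big(\frac{\zeta(2)\alpha}{p^3-p}\Big)^{1/3}\quad(1\le k<p).$$

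Thus, to leading order, any two solutions of an optimal max-min pool differ in a fraction
$$\Big(\frac{(p+1)^2}{p(p-1)}\,\zeta(2)\alpha\Big)^{1/3}\tag{3}$$
of the rows, and all intermediate frequencies are equally common. For the parameters $p=10$ and $\alpha=0.01$ used in [12], expression (3) is about $0.28$.

## 2 Related literature

A first line of research concerns the computation of diverse pools. Danna and Woodruff [7] select them from a precomputed list. Hanaka et al. [10] give polynomial algorithms for diverse shortest paths and bipartite matchings, using flows on parallel copies of the edges. Gálvez et al. [9] give bicriteria approximation schemes for packing and covering problems. Malaguti et al. [12] introduce a pairwise formulation, a frequency-based formulation and a column-generation reformulation. They prove that the second has a linear relaxation at least as strong as the first.

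A second line concerns the optimum of random instances. The limit $\zeta(2)$ was predicted by Mézard and Parisi [13] and proved by Aldous [2]. Wästlund [18, 19] and Parisi and Wästlund [15] treat other degree constraints and cost distributions. Mordant [14] proves a central limit theorem.

A third line concerns near-optimal solutions of random instances. Aldous [2] proves that asymptotically optimal assignments agree with the optimum on almost all rows; see also Chatterjee and Ray [6]. Shkrob [17] computes the free energy and the exponential growth rate of the number of near-optimal assignments. Aldous and Percus [4] predict, from cavity equations and simulations, that changing a fraction $\delta$ of an optimal matching costs order $\delta^3$. The corresponding order $\delta^2$ for spanning trees is proved in [3].

### 2.1 Problem positioning

The approach of [4] penalizes the edges of the optimal matching. The penalty depends on the solution of a first optimization problem, so the equations involve the joint law of several cavity variables. For a pool, the frequency identity used in [12] expresses diversity without reference to the optimum. One obtains a single convex flow problem, whose one-dimensional cavity laws satisfy the closed system (1).

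Several of our tools are known. Dilution and extreme boundary conditions come from Wästlund [19]. The use of a conservation identity to prove uniqueness follows Parisi and Wästlund [15] and Salez [16]. Vector-valued messages for capacitated matchings appear in [11]. Completing a matching by short augmenting paths is a standard idea; see [1, 8].

**Contributions.** The new results are the limit for all $p$ and $\alpha$, its closed form for small $\alpha$, and the equality of the two diversity objectives. The main step is a quadratic identity for (1), which reduces the leading term to a convolution equation on $\mathbb Z_p$. Section 6 derives consequences for the relaxations of [12] and for the prediction of [4].

Throughout, $N\to\infty$ before $\alpha\to0$, and "whp" means with probability tending to one as $N\to\infty$. The integer and correlated costs in the experiments of [12] are not covered.

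## 3 Frequency-based relaxation

### 3.1 The Lagrangian problem

A *frequency vector* is a nonnegative integer vector $t$ on the edges with degree $p$ at every vertex. For any nonnegative integer vector $t$, write
$$c(t)=\sum_ec_et_e,\qquad m_s(t)=\frac{|\{e:t_e\ge s\}|}N.$$
A pool has frequency vector $t=\sum_kx^k$, and its total distance is
$$\sum_et_e(p-t_e)=N\sum_{s=1}^p(p+1-2s)\,m_s(t).\tag{4}$$
For a nondecreasing vector $\mu\in\mathbb R^p$, define
$$\Psi_\mu(t)=c(t)+\sum_s\mu_sm_s(t).$$
Let $\mu(\lambda)$ be the vector used in (1). By (4), $\Psi_{\mu(\lambda)}$ is the total cost minus $\lambda/N$ times the total distance. In Sections 3 and 4 we allow a general $\mu$.

### 3.2 The limit equations

Let $\mathcal F$ be the set of tuples of nonincreasing functions $1\ge F_1\ge\dots\ge F_p\ge0$ on $\mathbb R$ that are integrable at $+\infty$. For $F\in\mathcal F$, define $G_s$ as in (1). Then $G_1\ge\dots\ge G_p$, $G_s(-\infty)=0$, and $G_s'(x)=F_s(\mu_s-x)$ almost everywhere. For $\max\{0,\mu_1/2\}<\theta\le\infty$, put
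$$S(x)=\sum_s\Pi(G_s(x)),\qquad(T_\theta F)_s(x)=\mathbf 1_{x<\theta}\,\mathbb P(S(x)\le p-s),\qquad W_F(x)=\mathbb E(p-S(x))_+.$$
The map $T_\theta$ reverses the pointwise order, and (1) reads $F=T_\infty F$. Fixed points are always taken in $\mathcal F$.

The variable $S$ is compound Poisson, with jumps of size $j$ at rate $G_j-G_{j+1}$, where $G_{p+1}=0$. Hence, for bounded $\varphi$,
$$\frac{\partial}{\partial G_s}\mathbb E\varphi(S)=\mathbb E\big[\varphi(S+s)-\varphi(S+s-1)\big].\tag{5}$$
For $\varphi(j)=(p-j)_+$, the right side is $-\mathbb P(S\le p-s)<0$. Integrating in $x$ gives the conservation identity
$$\sum_s\big((T_\theta F)_s*F_s\big)(\mu_s)=p-W_F(\theta),\tag{6}$$
where $*$ denotes convolution. If $F_1\not\equiv0$, then $G_1(x)\to\infty$ and $W_F(\infty)=0$.

We also note that if $X,X'$ are independent with tail functions $u,v$, then
$$(u*v)(y)=\mathbb E(X+X'-y)_+.\tag{7}$$

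**Proposition 3.1.** *For finite $\theta$, the iterates $T_\theta^r(0)$ converge pointwise to a fixed point $F^\theta$.*

*Proof.* The even iterates increase to some $F^-$, and the odd iterates decrease to some $F^+\ge F^-$. All iterates vanish on $[\theta,\infty)$, so bounded convergence gives $T_\theta F^\pm=F^\mp$.

Convolution is symmetric, so (6) gives $W_{F^+}(\theta)=W_{F^-}(\theta)$. Since $W$ is strictly decreasing in each $G_s$, we obtain $G_s^+(\theta)=G_s^-(\theta)$ for all $s$. The difference $G_s^+-G_s^-$ is nonnegative and nondecreasing, so it vanishes on $(-\infty,\theta]$. Thus $T_\theta F^+=T_\theta F^-$, that is, $F^-=F^+$. □

**Proposition 3.2.** *Let $a=\mu_1/2$. There are $C_0,c_0>0$, depending only on $p$, such that every fixed point of $T_\theta$ satisfies, for $y\ge0$,*
$$F_1(a+y)\le C_0e^{-c_0y},\qquad1-F_p(a-y)\le C_0e^{-c_0y},\qquad W_F(\theta)\le C_0e^{-c_0(\theta-a)}.$$

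*Proof.* Let $\psi(u)=\mathbb P(\Pi(u)\le p-1)$ and $g=G_1(a)$. We have $F_1\le\psi(G_1)$ everywhere, and $F_1\ge e^{-G_1}$ on $(-\infty,a]$. The function $F_1(x)G_1'(x)=F_1(x)F_1(2a-x)$ is symmetric about $a$. Therefore
$$1-e^{-g}\le\int_{-\infty}^aF_1G_1'=\int_a^\infty F_1G_1'\le\int_g^\infty\psi(u)\,du.$$
This bounds $g$ by a constant $g_0$ depending only on $p$.

For $x\ge a$ we get $G_1'(x)\ge F_1(a)\ge e^{-g_0}$, and so $G_1(a+y)\ge e^{-g_0}y$. The first and third bounds follow, since $W_F\le p\,\psi(G_1)$. The second follows from $1-F_p(a-y)\le G_1(a-y)=\int_{a+y}^\infty F_1$. □

In particular, the components of any fixed point are tail functions of real random variables. We define $X_s$ and $Y_s$ from them as in Section 1.1.

**Proposition 3.3.**

*(i) Let $F^n$ be fixed points for parameters $\mu^n\to\mu$ and $\theta_n\to\infty$, where $\theta_n=\infty$ is allowed. A subsequence converges pointwise to a fixed point of $T_\infty$ for $\mu$. Along it, the first two moments of each $Y_s$ converge.*

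*(ii) If $\mu$ is strictly increasing, $T_\infty$ has exactly one fixed point.*

*Proof.* Helly's theorem gives a pointwise convergent subsequence. Proposition 3.2 provides the domination needed to pass to the limit in $G_s$ and in the moments. This proves (i) and, with Proposition 3.1, existence in (ii).

Let $F,\tilde F$ be two fixed points of $T=T_\infty$. They are continuous and positive. Let $U$ and $B$ be their pointwise maximum and minimum, so that $TU\le B$ and $TB\ge U$. By (6),
$$p=\sum_s\big((TU)_s*U_s\big)(\mu_s)\le\sum_s(B_s*U_s)(\mu_s)\le\sum_s\big(B_s*(TB)_s\big)(\mu_s)=p.$$
Hence $TU=B$. The last component of this equation says that
$$\int_y^\infty U_1=\max\Big\{\int_y^\infty F_1,\int_y^\infty\tilde F_1\Big\}\qquad\text{for all }y.$$
So one of $F_1,\tilde F_1$ dominates the other on each half-line $(y,\infty)$. Letting $y\to-\infty$, we may assume that $F_1\ge\tilde F_1$ everywhere.

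The first component now gives $(TU)_1=\tilde F_1=(T\tilde F)_1$. By (5), the derivative of $\mathbb P(S\le p-1)$ in $G_s$ is $-\mathbb P(S=p-s)$, which is negative whenever $G_1>G_2$. As $\mu_1<\mu_2$, this condition holds for $U$, for $\tilde F$ and on the segment between them. Thus $U$ and $\tilde F$ have the same functions $G_s$, and $U=\tilde F$. This gives $F\le\tilde F$, and applying $T$ gives the reverse inequality. □

For strictly increasing $\mu$, define $m_s(\mu)$ and $Z(\mu)$ by the formulas in (2), and put
$$V(\mu)=pZ(\mu)+\sum_s\mu_sm_s(\mu).$$
These functions are continuous by Proposition 3.3. By (6) and (7), $\sum_sm_s(\mu)=p$.

### 3.3 The diluted problem

Fix a finite $\theta$ and write $\xi_e=Nc_e$. Let $t^\theta$ minimize
$$\sum_e\sum_{s=1}^{t_e}(\xi_e+\mu_s)+\theta\sum_v\big(p-\deg_t(v)\big)\tag{8}$$
over nonnegative integer vectors with all degrees at most $p$. Let $K=2\theta-\mu_1$. An edge with $\xi_e>K$ is unused, since removing one copy would decrease (8).

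**Proposition 3.4.** *With $Y_s$ defined from $F^\theta$, we have $m_s(t^\theta)\to\mathbb EY_s$ and $c(t^\theta)\to\frac12\sum_s\mathbb EY_s^2$ in probability.*

*Proof.* Keep only the edges with $\xi_e\le K$. Fix $r\ge1$ and an edge $e=uv$ whose depth-$r$ neighbourhood is a tree. Freeze $t^\theta$ outside this tree; the remaining entries are optimal given the frozen ones. Orient the tree away from $e$, and regard $e$ as the parent edge of both $u$ and $v$.

For a vertex $w$, let $\phi_w(j)$ be the least contribution of its subtree to (8) when its parent edge has multiplicity $j$. Set $X_s(w)=\phi_w(s-1)-\phi_w(s)$, with value $-\infty$ if multiplicity $s$ is infeasible. At depth $r$, the value $X_s(w)$ is $\theta$ up to the residual capacity of $w$, and $-\infty$ beyond it.

At a smaller depth, each child $w'$ of $w$ makes the *offers*
$$\xi_{ww'}+\mu_j-X_j(w'),\qquad j=1,\dots,p,$$
which are the marginal costs of successive copies of the edge $ww'$. By induction they are nondecreasing in $j$. Form the list of all offers together with $p$ copies of $\theta$. Then $\phi_w(j)$ is a constant plus the sum of the $p-j$ smallest entries. Hence $X_s(w)$ is the $(p+1-s)$-th smallest entry, which is nonincreasing in $s$. Finally, optimality at $e$ gives
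$$\mathbf 1\{\xi_e+\mu_s<X_s(u)+X_s(v)\}\le\mathbf 1\{t_e^\theta\ge s\}\le\mathbf 1\{\xi_e+\mu_s\le X_s(u)+X_s(v)\}.\tag{9}$$

The recursion reverses order. Thus $X_s(u)$ and $X_s(v)$ lie between the values computed from the two extreme boundary conditions, all $-\infty$ and all $\theta$. Substituting these values into (9) gives bounds that depend only on the neighbourhood of $e$.

As $N\to\infty$, the two sides of this neighbourhood converge in total variation to independent trees, in which the lengths of the child edges of each vertex form a rate-one Poisson process on $[0,K]$. The neighbourhoods of two disjoint edges are asymptotically independent. By the second moment method, sums of bounded local statistics over the edges, divided by $N$, converge in probability to their limiting means. This is the usual local limit of a sparse random graph [5].

In the limit tree, suppose that the children of $w$ have tail functions $F$, and let $x<\theta$. A child makes at least $s$ offers not exceeding $x$ exactly when $\xi+\mu_s-X_s\le x$. The number of such children is Poisson with mean $G_s(x)$; the cutoff $K$ has no effect because $X_s\le\theta$. These events are nested in $s$, so the number of offers not exceeding $x$ is distributed as $S(x)$. Therefore $w$ has tail functions $T_\theta F$.

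The two boundary conditions thus produce $T_\theta^r(0)$ and $T_\theta^{r+1}(0)$, and both tend to $F^\theta$ as $r\to\infty$. There are $N^2$ edges, and each $\xi_e$ has density $(1+o(1))/N$ on $[0,K]$. For $i=0,1$, we conclude that
$$\frac1N\sum_e\xi_e^i\,\mathbf 1\{t_e^\theta\ge s\}\to\int_0^K\xi^i\,\mathbb P(Y_s>\xi)\,d\xi=\frac{\mathbb EY_s^{i+1}}{i+1}.\qquad□$$

## 4 From frequencies to pools

By König's edge-colouring theorem, $t^\theta$ is a sum of $p$ matchings. They may have different costs and different pairwise distances, and they need not be perfect. We deal with these defects in turn.

### 4.1 Balancing

**Proposition 4.1.** *Fix $K,\varepsilon>0$, and let $N$ be large. Let $M_1,\dots,M_p$ be matchings whose edges cost at most $K/N$ each. After deleting $O(\sqrt N)$ edge copies, one can redistribute the others into $p$ matchings whose costs differ by at most $\varepsilon$ and whose pairwise distances differ by at most $\varepsilon N$.*

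*Proof.* The *pattern* of an edge $e$ is the set $\{k:e\in M_k\}$. For each nonempty pattern, record the number of its edges divided by $N$, and their total cost. This defines a vector $z$ of bounded dimension and bounded norm. Permutations of $\{1,\dots,p\}$ act on $z$ by permuting its coordinates.

Let $\tau$ be the transposition of $k$ and $l$. The components of $M_k\triangle M_l$ are paths and cycles. Delete $O(\sqrt N)$ of their edges from $M_k$ or $M_l$, so that each component has at most $\sqrt N$ edges. On each component independently, exchange the labels $k$ and $l$ with probability $1/2$. This preserves the matching property.

The new vector has mean $(z+\tau z)/2+o(1)$, and each coordinate has variance $O(N^{-1/2})$. So whp it equals $(z+\tau z)/2+o(1)$, and its squared norm is
$$\|z\|^2-\tfrac14\|z-\tau z\|^2+o(1).$$

Fix $\varepsilon'>0$, and repeat this step while some transposition has $\|z-\tau z\|>\varepsilon'$. The process stops after a bounded number of steps. At that point $\|z-\sigma z\|\le p\varepsilon'$ for every permutation $\sigma$. The costs of the matchings are sums of coordinates of $z$, and the permutations act transitively on them. The same holds for the distances divided by $N$. It remains to take $\varepsilon'$ small. □

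### 4.2 Completion

**Proposition 4.2.** *For every $\varepsilon>0$ there is $\gamma>0$ such that whp the following holds. For every matching $M$ with at least $(1-\gamma)N$ edges, there is a perfect matching $M'$ with $|M'\setminus M|\le\varepsilon N$ and $c(M'\setminus M)\le\varepsilon$.*

*Proof.* Let $\Gamma$ consist of the 15 cheapest edges at each vertex. The probability that some set of $s\le N/3$ rows has fewer than $2s$ neighbours in $\Gamma$ is at most
$$\sum_{1\le s\le N/3}\binom Ns\binom N{2s}\Big(\frac{2s}N\Big)^{15s}\le\sum_{1\le s\le N/3}\Big(2e^3\Big(\frac{2s}N\Big)^{12}\Big)^s=o(1).$$
The same bound holds for columns. Assume that both expansion properties hold.

Consider any matching with $r$ free rows. Search from these rows, alternating edges of $\Gamma$ and matching edges. Until a free column is reached, the number of reached rows doubles in each round or exceeds $N/2$. The same holds for the backward search from the free columns. The two searches therefore give an augmenting path with $O(1+\log(N/r))$ edges.

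Augmenting repeatedly, we obtain a perfect matching $M'$ with $M'\setminus M\subseteq\Gamma$ and
$$|M'\setminus M|=O\Big(\sum_{r\le\gamma N}\big(1+\log(N/r)\big)\Big)=O\big(\gamma\log(1/\gamma)\big)N.$$

Let $\rho_v/N$ be the cost of the 15th cheapest edge at $v$. The variables $\rho_v$ have bounded fourth moments and are independent within each side. Hence $\sum_v\rho_v^2\le C_1N$ whp, for an absolute constant $C_1$. Each edge of $M'\setminus M$ costs at most $\rho_v/N$ for one of its endpoints $v$, and these endpoints are distinct. The Cauchy–Schwarz inequality gives $c(M'\setminus M)\le(C_1|M'\setminus M|/N)^{1/2}$. Now take $\gamma$ small. □

### 4.3 The Lagrangian value

**Proposition 4.3.** *Let $\mu$ be strictly increasing and let $\varepsilon>0$. The following statements hold whp.*

*(i) Every frequency vector $t$ satisfies $\Psi_\mu(t)\ge V(\mu)-\varepsilon$.*

*(ii) There is a pool in which every assignment costs at most $Z(\mu)+\varepsilon$, the pairwise distances differ by at most $\varepsilon N$, and the frequency vector satisfies $|m_s(t)-m_s(\mu)|\le\varepsilon$ for all $s$.*

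*Proof.* A frequency vector is feasible for (8) and pays no penalty, so $\Psi_\mu(t)\ge\Psi_\mu(t^\theta)$. Propositions 3.3 and 3.4 give (i) when $\theta$ is large.

For (ii), take $\gamma$ from Proposition 4.2. Choose $\theta$ so large that $W_{F^\theta}(\theta)<\gamma/2$, and that the limits in Proposition 3.4 are within $\varepsilon$ of $m_s(\mu)$ and $pZ(\mu)$. By (6) and (7), the vector $t^\theta$ has $(p-W_{F^\theta}(\theta)+o(1))N$ edge copies.

Split $t^\theta$ into $p$ matchings and apply Proposition 4.1. At least $(p-\gamma)N$ copies remain, so each matching has at least $(1-\gamma)N$ edges. Complete each of them by Proposition 4.2. All three conclusions hold with errors $O(\varepsilon)$, where the constant depends only on $p$. This suffices, as $\varepsilon$ is arbitrary. □

Applying (i) for a second vector $\mu'$ to the pool in (ii), we obtain
$$V(\mu')\le V(\mu)+\sum_s(\mu'_s-\mu_s)\,m_s(\mu).$$
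Thus $V$ is concave on the open cone of strictly increasing vectors, and has a continuous supergradient. It is therefore differentiable, with
$$\partial V/\partial\mu_s=m_s(\mu).\tag{10}$$

## 5 Small tolerances

### 5.1 A quadratic identity

Let $F$ be a fixed point of $T_\infty$. For $0\le j<p$, set $q_j(x)=\mathbb P(S(x)=j)$, so that
$$F_s=q_0+\dots+q_{p-s}.$$
Write $\langle u,v\rangle=\int u(x)v(-x)\,dx$. This form is symmetric, and by Proposition 3.2 it is finite on the functions considered below. Define
$$I_k=\sum_{s=1}^k\langle q_{k-s},F_s\rangle\qquad(1\le k\le p)$$
and, with indices taken modulo $p$,
$$Q_k=\sum_{j\ne0}\langle q_k+q_{-k},q_j\rangle-\sum_{j\ne0,-k}\langle q_j,q_{j+k}\rangle\qquad(1\le k<p).$$
Note that $q_0$ does not occur in $Q_k$.

**Proposition 5.1.** *We have*
$$I_k=1+\sum_{s=1}^k\big[(q_{k-s}*F_s)(0)-(q_{k-s}*F_s)(\mu_s)\big],\tag{11}$$
$$Q_k=(I_{k+1}-I_k)+(I_{p-k+1}-I_{p-k}).\tag{12}$$

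*Proof.* By (5),
$$-\frac d{dx}\mathbb P(S(x)\le k-1)=\sum_{s=1}^kq_{k-s}(x)F_s(\mu_s-x).$$
The probability decreases from 1 to 0. Integration gives $\sum_{s\le k}(q_{k-s}*F_s)(\mu_s)=1$, which is (11).

Since $F_s-F_{s+1}=q_{p-s}$, we have
$$I_{k+1}-I_k=\langle q_k,F_1\rangle-\sum_{s=1}^k\langle q_{k-s},q_{p-s}\rangle=\sum_{j=0}^{p-1}\langle q_k,q_j\rangle-\sum_{i=0}^{k-1}\langle q_i,q_{p-k+i}\rangle.$$
Add the same equation for $p-k$. The four terms containing $q_0$ cancel. The remaining negative terms are the pairs $(j,j+k)$ modulo $p$ with both indices nonzero. This gives (12). □

### 5.2 The leading term

From now on $\mu=\mu(\lambda)$. Let $L(x)=1/(1+e^x)$ be the logistic tail function, and let $\ell(x)=L(x)L(-x)$ be its density. The substitution $u=L(x)$ gives
$$\langle\ell,L\rangle=\tfrac12,\qquad\langle\ell,\ell\rangle=\tfrac16.$$

**Proposition 5.2.** *As $\lambda\to0$, every $F_s$ converges pointwise to $L$, and $Z(\lambda)\to\zeta(2)$.*

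*Proof.* By Proposition 3.3(i), it suffices to identify the fixed points for $\mu=0$. For these, Proposition 5.1 gives $Q_k=0$. Let $\Delta=F_1-F_p=\sum_{j\ne0}q_j$. Then
$$0=\sum_{k\ne0}Q_k=\langle\Delta,\Delta\rangle+\sum_{j\ne0}\langle q_j,q_j\rangle.$$
All terms are nonnegative, so $\langle\Delta,\Delta\rangle=0$.

On the other hand, the event that $S$ has exactly one jump, of size less than $p$, gives
$$\Delta(x)\ge e^{-G_1(x)}\big(G_1(x)-G_p(x)\big)=e^{-G_1(x)}\int_{-x}^\infty\Delta.$$
If the continuous function $\Delta$ were not identically zero, this inequality would make it positive for all large $x$, and then for all $x$. That contradicts $\langle\Delta,\Delta\rangle=0$.

Hence all components equal $F_1=e^{-G_1}$, and $F_1'(x)=-F_1(x)F_1(-x)$. As in [2], the sum $F_1(x)+F_1(-x)$ is then constant, and so equal to 1. Solving the differential equation gives $F_1=L$.

Independent logistic variables $X,X'$ are symmetric with variance $\pi^2/3$. Therefore $Z(\lambda)\to\frac12\mathbb E(X+X')_+^2=\pi^2/6$. □

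**Proposition 5.3.** *As $\lambda\to0$, we have $m_k-m_{k+1}\sim\sqrt{12\lambda/p}$ for $1\le k<p$.*

*Proof.* Constants in this proof depend only on $p$. For $1\le j<p$, the rate of jumps of size $j$ is
$$R_j(x)=G_j(x)-G_{j+1}(x)=\int_{\mu_j-x}^\infty q_{p-j}+\int_{\mu_j-x}^{\mu_{j+1}-x}F_{j+1}.\tag{13}$$
It is nondecreasing in $x$. Put $R=\sum_{j<p}R_j$ and
$$\eta=R(\infty)=\int(F_1-F_p)+2(p-1)\lambda.$$
Then $\eta\ge\lambda$, and $\eta\to0$ by Propositions 3.2 and 5.2.

*Step 1: size estimates.* The compound Poisson law gives
$$q_j=q_0\,\big(R_j+O(R^2)\big)\qquad(1\le j<p).\tag{14}$$
Since $q_0=F_p$, Proposition 3.2 yields $q_j(x)=O(\eta e^{-c_0x})$. Substituting this into (13) gives $R(x)=O(\eta e^{c_0x})$. Using (14) again, we obtain
$$q_j(x)=O\big(\eta e^{-c_0|x|}\big)\qquad(1\le j<p).\tag{15}$$

In (11), a term with $s<k$ has absolute value at most $|\mu_s|\sup q_{k-s}=O(\lambda\eta)$. By (7) and Proposition 5.2, the term with $s=k$ is
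$$\int_0^{\mu_k}\mathbb P(X_p+X_k'>y)\,dy=\frac{\mu_k}2+o(\lambda).$$
Since $\mu_{k+1}-\mu_k=2\lambda$, identity (12) gives
$$Q_k=2\lambda+o(\lambda).\tag{16}$$
By (15), $Q_k=O(\eta^2)$. Hence $\lambda=O(\eta^2)$, and in particular $\lambda/\eta\to0$.

*Step 2: the shape of $q_j$.* Take any sequence $\lambda\to0$. By Helly's theorem, along a subsequence each $R_j/\eta$ converges pointwise to a function $u_j$ with values in $[0,1]$. By (14), $q_j/\eta\to Lu_j$, and (15) provides domination. Equation (13) and the definition of $\eta$ give
$$u_j(x)=\int_{-x}^\infty Lu_{p-j},\qquad\sum_{j=1}^{p-1}\int Lu_j=1.$$
In particular $u_j(x)\le\min\{1,e^x\}$, so $v_j(x)=u_j(x)/L(-x)$ is at most 2. The first equation becomes $v_j=Jv_{p-j}$, where
$$(Jv)(x)=\mathbb E[v(X)\mid X>-x]$$
and $X$ is logistic.

From any point, the Markov kernel $J$ moves into $(0,\infty)$ with probability at least $1/2$. From a positive point, its density is at least $\ell$ on $(0,\infty)$. The transition laws of $J^2$ therefore share a common part of mass $1/4$, so $J^2$ multiplies the oscillation of a bounded function by at most $3/4$. Since $v_j=J^2v_j$, each $v_j$ is a constant $w_j$. We have shown that
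$$q_j/\eta\to w_j\ell,\qquad w_j=w_{p-j}\ge0,\qquad\sum_{j=1}^{p-1}w_j=1.$$

*Step 3: the coefficients.* Set $w_0=-1$, and let $A(k)=\sum_{j\in\mathbb Z_p}w_jw_{j+k}$. For $k\ne0$, dominated convergence gives
$$\frac{Q_k}{\eta^2}\to\frac16\Big(w_k+w_{-k}-\sum_{j\ne0,-k}w_jw_{j+k}\Big)=-\frac{A(k)}6.$$
By (16), $\lambda/\eta^2$ converges to some $\beta$, and $A(k)=-12\beta$ for every $k\ne0$. Since $\sum_kA(k)=(\sum_jw_j)^2=0$, we have $A(0)=12\beta(p-1)$. As $A(0)\ge1$, it follows that $\beta>0$.

The Fourier transform of $w$ on $\mathbb Z_p$ is
$$\hat w(\omega)=\sum_{j\ne0}w_j\big(\cos(2\pi j\omega/p)-1\big)\le0.$$
For $\omega\ne0$ it satisfies $\hat w(\omega)^2=\hat A(\omega)=12\beta p$. The sign determines the root, so $\hat w(\omega)=-\sqrt{12\beta p}$ for $\omega\neq0$, while $\hat w(0)=0$. Fourier inversion gives $w_j=\sqrt{12\beta/p}$ for all $j\ne0$. Consequently
$$q_j/\sqrt\lambda\to\sqrt{12/p}\;\ell\qquad\text{in }L^1.$$

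Finally, (7) gives $m_k=\langle F_k,F_k\rangle+O(\lambda)$. Therefore
$$\frac{m_k-m_{k+1}}{\sqrt\lambda}=\frac{\langle q_{p-k},F_k+F_{k+1}\rangle}{\sqrt\lambda}+o(1)\to2\sqrt{12/p}\,\langle\ell,L\rangle=\sqrt{12/p}.$$
The limit does not depend on the subsequence, which proves the claim. □

## 6 Main results and applications

### 6.1 Proofs of the theorems

*Proof of Theorem 1.1.* By Proposition 5.2, $\lambda_\alpha>0$. For $\lambda<\lambda_\alpha$ we have $Z(\lambda)<(1+\alpha)\zeta(2)$. The pool of Proposition 4.3(ii) is therefore feasible whp when $\varepsilon$ is small. By (4), with errors tending to zero in probability,
$$\frac{D_{\rm sum}}N\ge\binom p2\frac{D_{\min}}N\ge H(\lambda)-o(1).\tag{17}$$

Suppose that $\lambda_\alpha<\infty$. By continuity, (17) also holds at $\lambda_\alpha$, and $Z(\lambda_\alpha)=(1+\alpha)\zeta(2)$. Let $\mu=\mu(\lambda_\alpha)$. Proposition 4.3(i) gives the matching upper bound
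$$\frac{D_{\rm sum}}N\le\frac{p(1+\alpha)z^*-\min_t\Psi_\mu(t)}{\lambda_\alpha}\le H(\lambda_\alpha)+o(1).\tag{18}$$

It follows that the frequency vector $t$ of an optimal pool, for either objective, has $\Psi_\mu(t)\le V(\mu)+o(1)$. Apply Proposition 4.3(i) to the vectors $\mu\pm h\mathbf e_s$, where $\mathbf e_s$ is a unit vector and $h>0$ is small. We get
$$\pm h\,m_s(t)\ge V(\mu\pm h\mathbf e_s)-V(\mu)-o(1).$$
Letting $h\to0$ and using (10), we obtain $m_s(t)\to m_s(\mu)$. This proves the statement on frequencies.

Suppose instead that $\lambda_\alpha=\infty$. For $s\ge2$ we have $m_s\le\mathbb E(X_1+X_1'-\mu_1-2\lambda)_+$, which tends to zero as $\lambda\to\infty$ by Proposition 3.2. Since $\sum_sm_s=p$, we get $H(\lambda)\to p(p-1)$. The result follows from (17) and the trivial bound $D_{\rm sum}\le p(p-1)N$. □

*Proof of Theorem 1.2.* Write $d=\sqrt{12\lambda/p}$. By Proposition 5.3, as $\lambda\to0$,
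$$H(\lambda)=\sum_{k=1}^{p-1}k(p-k)(m_k-m_{k+1})\sim\frac{p^3-p}6\,d.\tag{19}$$
By (10), the function $V(\mu(\lambda))=pZ(\lambda)-\lambda H(\lambda)$ has derivative $-H(\lambda)$. By Proposition 5.2 it tends to $p\zeta(2)$ as $\lambda\to0$. Hence
$$V(\mu(\lambda))=p\zeta(2)-\int_0^\lambda H,\tag{20}$$
and therefore
$$Z(\lambda)-\zeta(2)=\frac1p\Big(\lambda H(\lambda)-\int_0^\lambda H\Big)\sim\frac{\lambda H(\lambda)}{3p}\sim\frac{p^3-p}{216}\,d^3.$$
This is positive for small $\lambda$, so $\lambda_\alpha\to0$ as $\alpha\to0$. At $\lambda=\lambda_\alpha$ the left side equals $\zeta(2)\alpha$. Thus $d\sim6\big(\zeta(2)\alpha/(p^3-p)\big)^{1/3}$. Both formulas follow from Proposition 5.3 and (19). □

### 6.2 Linear relaxations

We recall the three relaxations of [12] for the assignment problem. The first two optimize over $p$ fractional assignments, each satisfying the quality constraint.

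- The *pairwise* relaxation maximizes $\sum_{k<l}\sum_e\min\{x_e^k+x_e^l,\,2-x_e^k-x_e^l\}$.
- The *frequency-based* relaxation maximizes $\sum_e\bar f(t_e)$, where $t=\sum_kx^k$ and $\bar f$ interpolates $j(p-j)$ linearly between integers.
- The *column-generation* relaxation maximizes the same function, with $t/p$ in the convex hull of the assignments that satisfy the quality constraint.

**Corollary 6.1.** *In the setting of Theorem 1.1, the frequency-based and column-generation bounds, divided by $D_{\rm sum}$, tend to 1 in probability. For the pairwise bound, the ratio tends to $\binom p2\Phi_2(\alpha)/\Phi_p(\alpha)$. As $\alpha\to0$, this limit converges to*
$$\Big(\frac{9p(p-1)}{2(p+1)^2}\Big)^{1/3}.$$

*Proof.* In the last two relaxations, $t$ is a nonnegative vector with degrees $p$ and cost at most $p(1+\alpha)z^*$. Minimizing $c(t)-(\lambda/N)\sum_e\bar f(t_e)$ under the degree constraints is a minimum-cost flow problem with $p$ parallel unit arcs per edge, so it has an integer optimum. Hence (18) also bounds these relaxations, as does the trivial bound $p(p-1)N$. The first claim follows, since $\Phi_p$ is nondecreasing and therefore positive by Theorem 1.2.

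In the pairwise relaxation, each pair contributes at most the frequency-based bound for $p=2$. All pairs attain it if every $x^k$ is the average of an optimal fractional pair. Theorems 1.1 and 1.2 give the remaining claims. □

For $p=10$, the last expression is about $1.50$.

### 6.3 Distance from the optimum

Let $\varepsilon_N(\delta)$ be the least excess cost of an assignment that differs from the optimum in at least $\delta N$ rows. The case $p=2$ yields the order predicted in [4], with explicit bounds on the coefficient.

**Corollary 6.2.** *For the random costs of Section 1.1, every $\kappa>0$ and every sufficiently small fixed $\delta>0$, whp*
$$\big(\tfrac49-\kappa\big)\delta^3\le\varepsilon_N(\delta)\le\big(\tfrac{16}9+\kappa\big)\delta^3.$$

*Proof.* Take $p=2$, so that $H(\lambda)\sim\sqrt{6\lambda}$. Apply Proposition 4.3(i) to the pool formed by the optimum and an assignment attaining $\varepsilon_N(\delta)$. By (20),
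$$\varepsilon_N(\delta)\ge2\lambda\delta-\int_0^\lambda H-o(1).$$
The choice $\lambda=2\delta^2/3$ gives the lower bound.

For the upper bound, let $\zeta(2)\alpha=(16/9+\kappa/2)\delta^3$. By (3), whp two feasible assignments differ in more than $2\delta N$ rows. One of them differs from the optimum in more than $\delta N$ rows, and its excess cost is at most $\alpha z^*$. □

The coefficient $2.3$ fitted in [4, Table I] lies outside this interval. However, the excess costs in that table exceed $\lambda\delta$, where $\lambda$ is the penalty, and this is impossible for a penalized optimum in our normalization. The tabulated distances, combined with the relation $\varepsilon\approx\lambda\delta/3$ of a cubic law, suggest a coefficient near $0.53$, which lies inside the interval.

## 7 Conclusions and Future Work

For the assignment problem with independent uniform or exponential costs, we determined the limiting diversity of a pool of any fixed size at any fixed tolerance, and its leading term for small tolerances. In this model, separating every pair is asymptotically no more expensive than separating the average pair, and a compact linear relaxation gives the correct value.

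Three questions are left open here. The first is the behaviour when $p$ grows with $N$. The second is the exact coefficient in Corollary 6.2. The third is an extension to pools of tours, where the cancellation in Proposition 5.1 does not carry over directly.
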